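# CUSTOMER AGGREGATION BY LOWERING COSTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Geoffrion's Customer Aggregation Theorem bounds the loss incurred when a group of customers in a single commodity distribution model must share facilities in identical proportions. The group is assumed to have common links and positive total demand. We give a short proof of the full theorem, with arbitrary facility costs and arbitrary restrictions on which facilities may open. The proof lowers the group's costs until its members merge exactly. The resulting relaxation is the aggregated model itself, with the error bound subtracted from its objective. The same device shows that the bound can be attained and determines when it is zero.

&nbsp;

An error bound is easier to use when one can see where its formula comes from. This note offers such an explanation for the *a priori* bound on customer aggregation obtained by Geoffrion [1].

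The proof in [1] treats aggregation as a restriction. It sets up a general approximation lemma and a rule for repairing an unaggregated solution. It then checks the repaired solution against each constraint and rearranges a multiple sum to find the exact cost of the repair. Zipkin [5, 6] later developed bounds for network and linear programs. Huberman [3] treated convex programs and recovered results of both authors. Those settings do not include the binary variables and arbitrary facility costs allowed here, so we take [1] as the standard of comparison. (Our account of [3, 5, 6] does not rest on a check of their full texts.)

We treat aggregation as a relaxation instead. The key estimate then compares individual cost coefficients, and it holds by definition. No approximation lemma, formula for the cost of a repair, or duality theory is needed.

The ingredients have precedents. The demand-weighted average used below, and the fact that it determines the group's throughputs, come from the Appendix of [1]. That costs proportional to demand cause no error is deduced from the theorem in Sec. 3 of [1]; we reverse that order of reasoning. Replacing an objective by a simpler one is the theme of [2], and subtracting a constant from a column of costs is a classical device [4]. Our contribution is to choose the lowered costs so that these ideas yield the theorem at once.

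## 1. Main Results

The model of [1], which we call (P), is

$$\underset{y,z}{\text{Minimize}}\quad \sum_{kl} d_{kl}y_{kl}+\sum_k F_k\Big(\sum_l q_ly_{kl},\,z_k\Big) \tag{1}$$

$$\text{subject to}\quad \sum_k y_{kl}=1,\quad\text{all } l \tag{2}$$

$$\underline v_kz_k\le\sum_l q_ly_{kl}\le\bar v_kz_k,\quad\text{all } k \tag{3}$$

$$0\le y_{kl}\le1,\quad\text{all } kl \tag{4}$$

$$z_k\in\{0,1\}\ \text{ for all } k,\quad z\in Z. \tag{5}$$

The symbols have these meanings:

| | |
|---|---|
| $k,\ l$ | facilities and customers, finite in number |
| $y_{kl}$ | the share of customer $l$ served by facility $k$ |
| $z_k$ | 1 if facility $k$ is open, and 0 otherwise |
| $q_l$ | the demand of customer $l$, with $q_l\ge0$ |
| $d_{kl}$ | the cost of serving all of customer $l$ from $k$ |
| $F_k$ | any real-valued function of $z_k$ and the *throughput* $\sum_l q_ly_{kl}$ |
| $\underline v_k,\ \bar v_k$ | throughput limits for an open facility |
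| $Z$ | any set restricting $z$. |

Variables $y_{kl}$ exist only for a prescribed list of links $kl$.

To aggregate a set $L$ of customers is to require that

(6) $\quad y_{kl}=y_{kl'}$ for all $k$ and all $l,l'\in L$.

Problem (P) with (6) added will be called (A). We assume that

(7) $\quad$ all customers in $L$ are linked to the same nonempty set $K$ of facilities, and $Q=\sum_{l\in L}q_l>0$.

Nonemptiness and positivity are implicit in [1], where the bound would be undefined without them. Individual demands may be zero. For $l\in L$ and $k\in K$, define

$$w_l=\frac{q_l}{Q},\qquad D_k=\sum_{l\in L}d_{kl},\qquad e_l=\max_{k\in K}\,\{w_lD_k-d_{kl}\}.$$

Let $v[\cdot]$ denote the infimal value of a problem, possibly $\pm\infty$. A solution is $\epsilon$-optimal if it is feasible and costs at most $v[\cdot]+\epsilon$.

**Theorem (Customer Aggregation [1]).** *If $L$ satisfies (7), then*

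$$v[A]-\epsilon_L\le v[P]\le v[A], \tag{8}$$

*where*

$$\epsilon_L=\sum_{l\in L}e_l. \tag{9}$$

*Furthermore, every $\epsilon$-optimal solution of (A) is feasible and $(\epsilon+\epsilon_L)$-optimal in (P).*

The proof appears in the Appendix. It explains (9) as follows. The costs $w_lD_k$ are proportional to demand, so under them the group behaves as one customer. The number $e_l$ is the least amount that must be subtracted from these costs to make them underestimate the true costs of customer $l$.

Accordingly, let (R) be problem (P) with $d_{kl}$ replaced by

$$w_lD_k-e_l,\qquad k\in K,\ l\in L. \tag{10}$$

What we prove is

$$v[A]-\epsilon_L=v[R]\le v[P]. \tag{11}$$

## 2. A Numerical Illustration

Take a transportation problem with two facilities and two customers, both in $L$. Here $F_k=0$, $\underline v_k=0$, and both facilities are open. The data in Table 1 give $w=(\tfrac14,\tfrac34)$, $D=(12,8)$, $e=(2,3)$ and $\epsilon_L=5$.

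| | Customer 1 | Customer 2 | Capacity |
|---|---|---|---|
| Facility 1 | 1 (1) | 11 (6) | 1 |
| Facility 2 | 5 (0) | 3 (3) | 3 |
| Demand | 1 | 3 | |

TABLE 1: COSTS $d_{kl}$, WITH LOWERED COSTS (10) IN PARENTHESES

Both facilities must run at capacity, so the aggregated shares are $(\tfrac14,\tfrac34)$ and $v[A]=9$. By (11), $v[R]=4$. Serving each customer from the facility with the same number costs 4, and uses only links whose costs were not lowered. Thus $v[P]=4$, and the error equals the bound.

The same construction works for any demands and costs on a set $L$ satisfying (7). Form a transportation problem whose only customers are those of $L$. Assign each $l$ wholly to a facility attaining the maximum in $e_l$, and take the resulting throughputs as capacities. Total capacity equals total demand, so all feasible solutions have these throughputs. By (A1) of the Appendix, they all have the same cost in (R). The chosen assignment has that cost in (P) as well, so $v[P]=v[R]=v[A]-\epsilon_L$. Hence no bound depending only on the demands and costs of $L$ can improve on (9).

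## 3. Exact Condition for a Zero Bound

The sufficient condition in Sec. 3 of [1] becomes necessary too if each customer is allowed an additive constant.

**Corollary.** *Under (7), $\epsilon_L\ge0$, with equality if and only if there are numbers $\lambda_k$ and $\mu_l$ such that*

$$d_{kl}=q_l\lambda_k+\mu_l\quad\text{for all } k\in K,\ l\in L. \tag{12}$$

*Proof.* For each fixed $k$, the reductions $d_{kl}-(w_lD_k-e_l)$ are nonnegative, and their sum over $l\in L$ is $\epsilon_L$. So $\epsilon_L\ge0$. If $\epsilon_L=0$, all reductions vanish, and (12) holds with $\lambda_k=D_k/Q$ and $\mu_l=-e_l$. Conversely, (12) gives $e_l=w_l\sum_{l'\in L}\mu_{l'}-\mu_l$, and these numbers sum to zero. ∎

## 4. Extension to Several Groups and Two Stages

Both extensions in [1] follow from the same proof.

Suppose that disjoint sets $L_1,\dots,L_H$, each satisfying (7), are aggregated simultaneously. Apply (10) within each set, and give each set its own average $\xi$ as in the Appendix. Then (11), and with it the theorem, holds with $\sum_h\epsilon_{L_h}$ in place of $\epsilon_L$.

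The two-stage model adds flows from sources to facilities, together with their costs, supply limits and balance equations. These involve $y$ only through the throughputs. The proof therefore applies unchanged, as it does to any added costs or constraints with that property.

## APPENDIX: PROOF OF THE THEOREM

By the definition of $e_l$, we have $w_lD_k-e_l\le d_{kl}$. Since $y\ge0$, it follows that $v[R]\le v[P]$.

For $l\in L$, constraints (2) and (4) say that the column $y_l=(y_{kl})_{k\in K}$ is a probability vector. Put $\xi=\sum_{l\in L}w_ly_l$. As the columns range over all probability vectors, so does their average $\xi$. Apart from (2) and (4), these columns enter (R) only by contributing

$$\sum_{k\in K}D_k\xi_k-\epsilon_L\ \text{ to the linear cost},\qquad Q\xi_k\ \text{ to the throughput of } k. \tag{A1}$$

In (A), the customers of $L$ share one probability vector. Calling it $\xi$, we see that they contribute $\sum_kD_k\xi_k$ and $Q\xi_k$. So, written in terms of $\xi$, (R) and (A) are the same problem except for the constant $-\epsilon_L$. This proves (11).

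Finally, (A) is (P) with an added constraint, so $v[P]\le v[A]$. For the same reason, an $\epsilon$-optimal solution of (A) is feasible in (P), and by (11) it costs at most $v[A]+\epsilon\le v[P]+\epsilon_L+\epsilon$. ∎
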